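# The exact price of honest local coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction threshold that is honest at a fixed test point must exceed the oracle threshold. We determine by how much, to first order. For a Hölder field of any smoothness $s$ in any dimension $d$, a regular one-parameter family of score laws and a locally regular design, we find the exact trade-off at a constant baseline between the size of the excess and its probability. When the log-score is the field plus i.i.d. noise, the noise law need not be known. One threshold is honest in finite samples under every noise law, and it attains the optimal constant for every law with finite Fisher information and positive density at the target quantile. It is tuned to a chosen quantile of the excess, at the baseline or in the worst case. Two further lower bounds go past two-point testing. The expected excess is strictly larger than the integrated Neyman–Pearson frontier. Under a moment condition on log-likelihood ratios, and with probability at least the honesty level, the excess along a growing sample is infinitely often above the usual rate by a factor of order $(\log\log n)^{s/(2s+d)}$.

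## 1 One guarantee, two constants

Let $R\ge0$ be the nonconformity score of a fitted model, and let $(X_i,R_i)_{i\le n}$ be i.i.d. calibration pairs with $X_i\in[0,1]^d$ and $R\mid X=x\sim F_{\theta(x)}$. Write $q(u)=\inf\{t:F_u(t)\ge1-\alpha\}$, where $0<\alpha<1$ is fixed. Conformal calibration covers on average over the test point, and localized versions approach the oracle at nonparametric rates (Lei and Wasserman, 2014; Conrad et al., 2026). We study the stronger guarantee of the note [S], a fixed-point form of training-conditional validity (Vovk, 2012).

**Definition 1 (Honest local coverage).** Given $x_0\in(0,1)^d$ and $0<\eta\le\frac12$, a threshold $T_n\in[0,\infty]$ is *honest* over a class $\Theta$ if
$$\inf_{\theta\in\Theta}P_\theta\{T_n\ge q(\theta(x_0))\}\ge1-\eta. \tag{1}$$

The event in (1) says that $[0,T_n]$ has conditional coverage at least $1-\alpha$ at $x_0$. The *excess* is $T_n-q(\theta(x_0))$, and $S_\theta(T_n)$ is the expectation of its positive part. Let $g_0$ be the design density at $x_0$, and put
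$$\kappa=\frac{2s}{2s+d},\qquad r_n=L^{1-\kappa}(ng_0)^{-\kappa/2}.$$
The main theorem of [S] states that, for fixed $\eta<\frac12$, honesty over a Hölder ball of smoothness $s$ and radius $L$ forces
$$P_{u_0}\{T_n-q(u_0)\ge c_1r_n\}\ge c_2>\tfrac12 \tag{2}$$
at some constant field $u_0$. Its constants come from Pinsker's inequality. The rate is attained there for lognormal scores with $s\le1$.

For Gaussian regression with known variance, the best constants follow from Armstrong and Kolesár (2018). That leaves three questions. Which pairs $(c_1,c_2)$ are forced for other scores? Can an exactly honest procedure reach them without knowing the noise law? And does a two-point test account for the whole cost?

## 2 Assumptions

Let $k=\lceil s\rceil-1$ and fix a norm on $k$th derivatives, the absolute value when $k=0$. Set
$$[f]_Q=\sup_{x\ne y\in Q}\frac{\|D^kf(x)-D^kf(y)\|}{|x-y|^{s-k}}.$$
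The ball $\mathcal H^s(L)$ consists of the fields $\theta:[0,1]^d\to[\underline u,\bar u]$ with $[\theta]\le L$. We write $z_a=\Phi^{-1}(a)$. The positive constants $c,C$ do not depend on $n$.

**Assumption 1 (Design).** Near $x_0$ the covariate density $g$ is bounded above and away from zero, and $x_0$ is a Lebesgue point of $g$.

Thus $g(x_0+a\,\cdot)\to g_0$ in $L^1$ on bounded sets as $a\to0$.

**Assumption 2 (A regular baseline).** The family $F_u$ is continuous in total variation and $q$ is strictly increasing. At an interior point $u_0$ the family is differentiable in quadratic mean, with likelihood score $\dot l$ and Fisher information $I\in(0,\infty)$, and $q'(u_0)\in(0,\infty)$ exists.

This asks no more than [S], which assumes a quadratic Kullback–Leibler bound and a bi-Lipschitz $q$. Under those conditions the root density is a nonconstant Lipschitz curve in a Hilbert space. It therefore has a nonzero derivative on a set of positive measure. A two-sided derivative of a nonnegative curve vanishes where the density does, so this is differentiability in quadratic mean. Almost every point of that set can serve as $u_0$.

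**Assumption 3 (Small error probabilities).** As $u,v\to u_0$, the variable $\log(dF_u/dF_v)$ has mean $(I/2+o(1))(u-v)^2$ and second moment $O((u-v)^2)$ under $F_u$.

Assumption 3 is used only where we say so. The squared-Gaussian, lognormal and exponential scores of [S] are smoothly parametrized exponential families, and satisfy Assumptions 2 and 3.

Two facts about smooth functions will be used repeatedly. On a cube $Q$ of side $a$, Taylor's formula and the equivalence of norms on polynomials of degree at most $k$ give
$$a^j\|D^jf\|_{\infty,Q}\le C\big(a^{-d/2}\|f\|_{2,Q}+a^s[f]_Q\big),\qquad 0\le j\le k. \tag{3}$$
If $[f]_Q\le2L$, the oscillation of $f$ on $Q$ is at most $\omega$, and $h\le\min(\omega^{1/s},a)$, then
$$|f(x)-f(y)|\le C\omega\,(|x-y|/h)^{s\wedge1},\qquad x,y\in Q. \tag{4}$$
For $s\le1$ this is immediate. For $s>1$, apply (3) with $j=1$ to $f$ minus a constant on subcubes of side $h$. In particular $\mathcal H^s(L)$ is uniformly Hölder of order $s\wedge1$.

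Call a compactly supported $\phi$ a *profile* if $\phi(0)=1$ and $[\phi]_{\mathbb R^d}\le1$. The geometry of the problem enters through one number,
$$A=\inf\{\|\phi\|_2:\phi\text{ is a profile}\},$$
which is positive by (3) with $a$ small.

## 3 The lower bound

We ask how large the excess must be with probability $p$. Both levels may depend on $n$, subject to
$$0<\eta\le\tfrac12,\qquad p>0,\qquad \sup_n(\eta+p)<1,\qquad \lambda:=1+\log\frac1{\eta p}=o(n). \tag{5}$$
Then $\mu:=z_{1-\eta}+z_{1-p}\asymp\sqrt\lambda$. The excess is judged over $\mathcal H^s(L')$ for a fixed $L'\in[0,L]$. The choice $L'=0$ covers the constant baseline and $L'=L$ gives the minimax problem. The answer will be
$$\delta_n=(L+L')^{1-\kappa}\left(\frac{\mu}{A\sqrt{nIg_0}}\right)^{\kappa}. \tag{6}$$

We first record the testing facts. They are standard in substance (van der Vaart, 1998, Chapters 6 and 7). The remainder in part (ii) is kept for Section 6.

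**Lemma 2 (The test behind a bump).** *Let Assumptions 1 and 2 hold. Fix a profile $\phi$ and positive sequences $a_n,t_n\to0$. For fixed real $b$, let $P^b$ be the law of the sample under the field $u_0+bt_n\phi((x-x_0)/a_n)$. Put $m_n^2=nIg_0t_n^2a_n^d\|\phi\|_2^2$.*

*(i) If $m_n\to m\in(0,\infty)$, then under $P^0$*
$$\log\frac{dP^b}{dP^0}=bmZ_n-\frac{b^2m^2}2+o_P(1),\qquad Z_n=\frac{t_n}{m_n}\sum_i\phi\Big(\frac{X_i-x_0}{a_n}\Big)\dot l(R_i)\Rightarrow N(0,1).$$

*(ii) Suppose also that $P^{b+1}(E_n)\ge\Phi(z)-o(1)$, and let $\mathcal L_n=e^{mz-m^2/2}\,dP^{b+1}/dP^b$. Then*
$$P^b(E_n)\ge\Phi(z-m)+\mathbb E^b\big[(1-\mathcal L_n)_+1_{E_n}+(\mathcal L_n-1)_+1_{E_n^c}\big]-o(1).$$

*(iii) If instead $m_n\to\infty$ and Assumption 3 holds, then under $P^b$*
$$\log(dP^b/dP^{b'})=\big((b-b')^2/2+o_P(1)\big)m_n^2.$$

*Proof.* (i) Let $u_i=bt_n\phi((X_i-x_0)/a_n)$, and let $1+W_i/2$ be the square root of the $i$th likelihood ratio. Differentiability in quadratic mean gives, uniformly,
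$$\mathbb E[(W_i-u_i\dot l(R_i))^2\mid X_i]=o(u_i^2),\qquad \mathbb E[W_i\mid X_i]=-(I/4+o(1))u_i^2.$$
By Assumption 1, $nI\,\mathbb Eu_i^2\to b^2m^2$. Since $|u_i|\le Ct_n$, the variables $u_i\dot l(R_i)$ satisfy Lindeberg's condition. Hence $\sum W_i=bmZ_n-b^2m^2/4+o_P(1)$, $\sum W_i^2\to b^2m^2$ and $\max|W_i|\to0$ in probability. Now expand $2\sum\log(1+W_i/2)$.

(ii) By (i) and Le Cam's third lemma, $\mathcal L_n\Rightarrow\exp\{m(Z+z-m)\}$ under $P^b$, with $Z$ standard normal. By contiguity, $\mathcal L_n$ is uniformly integrable and the singular part of $P^{b+1}$ has vanishing mass. Take expectations in the identity
$$1_E=\mathcal L1_E-(\mathcal L-1)_++\big[(1-\mathcal L)_+1_E+(\mathcal L-1)_+1_{E^c}\big].$$
The first term has mean at least $e^{mz-m^2/2}\Phi(z)-o(1)$. The mean of $(\mathcal L_n-1)_+$ tends to $e^{mz-m^2/2}\Phi(z)-\Phi(z-m)$.

(iii) The log-likelihood ratio has mean $((b-b')^2/2+o(1))m_n^2$ and variance $O(m_n^2)$. ∎

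**Theorem 3 (The inflation frontier).** *Let Assumptions 1 and 2 and condition (5) hold, together with Assumption 3 if $\lambda$ is unbounded. For each $\epsilon\in(0,1)$ there are fields $\theta_n\in\mathcal H^s(L')$ such that, for all large $n$, every $T_n$ that is honest over $\mathcal H^s(L)$ satisfies*
$$P_{\theta_n}\big\{T_n-q(\theta_n(x_0))\ge(1-\epsilon)\,q'(u_0)\,\delta_n\big\}>p. \tag{7}$$
*The fields converge uniformly to $u_0$, and they equal $u_0$ when $L'=0$.*

*Proof.* Choose a profile with $\vartheta:=(1-\epsilon/2)^{1/\kappa}\|\phi\|_2/A<1$. In Lemma 2 take
$$t_n=(1-\epsilon/2)\delta_n,\qquad a_n=\Big(\frac{t_n}{L+L'}\Big)^{1/s},\qquad b=-\frac{L'}{L+L'}.$$
Then $m_n=\vartheta\mu$ by (6). For large $n$ the field $\theta_n$ with index $b$ lies in $\mathcal H^s(L')$, and the field with index $b+1$ lies in $\mathcal H^s(L)$. Their oracle thresholds differ by $(q'(u_0)+o(1))t_n$. Honesty therefore gives $P^{b+1}(E_n)\ge1-\eta$ for the event $E_n$ in (7). Suppose that $P^b(E_n)\le p$ along a subsequence. After thinning it, one of two cases occurs.

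*Bounded $\lambda$.* We may assume that $\eta$ and $p$ converge to positive limits. At those limits Lemma 2(ii) gives $p\ge\Phi(z_{1-\eta}-\vartheta\mu)>\Phi(z_{1-\eta}-\mu)=p$, a contradiction.

*Diverging $\lambda$.* We may assume that $z_{1-p}/\mu\to v\in[0,1]$. Consider the intermediate law $P^{b+v}$. If $v>0$, then $\log(1/p)\sim v^2\mu^2/2$, and Lemma 2(iii) gives
$$P^{b+v}(E_n)\le o(1)+p\exp\{(v^2/2+o(1))\vartheta^2\mu^2\}\to0.$$
Likewise $P^{b+v}(E_n^c)\to0$ if $v<1$. If $v=0$ the first probability is at most $p$, and if $v=1$ the second is at most $\eta$. In every case their sum is eventually below one, a contradiction. ∎

With $L'=0$ and fixed levels, (2) thus holds for every $c_2<1-\eta$ and every
$$c_1<q'(u_0)\left(\frac{z_{1-\eta}-z_{c_2}}{A\sqrt I}\right)^{\kappa}. \tag{8}$$
Now let $\eta\to0$ with $\log(1/\eta)=o(n)$, under Assumption 3. The forced excess grows to order $r_n(\log(1/\eta))^{\kappa/2}$, with probability tending to one. This connects the rate $r_n$ to the constant cost that [S] finds at $\eta=0$.

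The testing mechanism is that of Low (1997) and Cai and Low (2004). For Gaussian noise, (6) is the limiting form of the optimal excess-length quantile of Armstrong and Kolesár (2018), and Freeman (2026) gives a related power frontier for Gaussian shifts. Moderate-deviation bounds of this kind are familiar in parametric problems (Ermakov, 2013). The harder part is to show that (6) is attained outside the Gaussian model, to which we now turn.

## 4 Attainability in every regular family

The constant $A$ has a dual description in terms of kernels. This is the optimal-recovery duality of Donoho and Low (1992) and Donoho (1994). We prove the compactly supported version that we need.

**Lemma 4 (A nearly optimal kernel).** *For each $\epsilon>0$ there are a cube $Q_0=[-M,M]^d$, a bounded function $K$ on it and a number $B\ge0$ such that*
$$\Big|f(0)-\int_{Q_0}Kf\Big|\le B[f]_{Q_0}\quad\text{for all }f\in C^k(Q_0),\qquad B+A\|K\|_2\le1+\epsilon.$$

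*Proof.* Rescaling the definition of $A$ shows that every compactly supported $\phi$ satisfies $|\phi(0)|\le[\phi]^{1-\kappa}(\|\phi\|_2/A)^\kappa$.

Suppose that $[f]_{Q_0}\le1$ and $\|f\|_{2,Q_0}\le A$. By (3) on unit cubes, the derivatives of $f$ up to order $k$ are bounded independently of $M\geq1$. Multiply $f$ by $\chi(\cdot/M)$, where $\chi$ is smooth, supported in $(-1,1)^d$, and $0\le\chi\le\chi(0)=1$. By Leibniz's rule the product has seminorm at most $1+CM^{-(s-k)}$. For large $M$, homogeneity now gives
$$|f(0)|\le(1+\epsilon/2)\max\{[f]_{Q_0},\|f\|_{2,Q_0}/A\}\quad\text{for all }f.$$
By Hahn–Banach, the functional $(f,f)\mapsto f(0)$ extends to pairs $(f_1,f_2)$, with $f_2\in L^2(Q_0)$, under the bound $(1+\epsilon/2)\max\{[f_1],\|f_2\|_2/A\}$. Its second component is integration against some $K\in L^2$. Its first is bounded by $B[f_1]$, and $B+A\|K\|_2\le1+\epsilon/2$.

Finally, truncate $K$ and add a polynomial to restore its moments up to order $k$. The $L^2$ change can be made arbitrarily small, and by Taylor's formula so can the change in $B$. ∎

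**Proposition 5 (The frontier is exact).** *Let Assumptions 1 and 2 hold, let $\eta$ and $p$ be fixed as in (5), and let $L'=0$. For each $\epsilon>0$ there are thresholds, honest over $\mathcal H^s(L)$ at every $n$, such that for all large $n$*
$$P_{u_0}\{T_n-q(u_0)\ge(1+\epsilon)q'(u_0)\delta_n\}<p.$$

*Proof.* We obtain a factor $1+O(\epsilon)$, which suffices. Take $K,B,Q_0$ from Lemma 4. Truncating, centring and rescaling $\dot l$ gives a bounded $\psi$ such that $u\mapsto\int\psi\,dF_u$ has value $0$ and derivative $1$ at $u_0$. We can arrange that its standard deviation $\sigma$ under $F_{u_0}$ satisfies $\sigma\sqrt I\le1+\epsilon$. With $a=(\delta_n/L)^{1/s}$, define
$$M_n(\chi)=\frac1{ng_0a^d}\sum_i\chi\Big(\frac{X_i-x_0}a\Big)\psi(R_i)$$
for bounded $\chi$ supported in $Q_0$. Note that $(ng_0a^d)^{-1/2}=A\sqrt I\,\delta_n/\mu$. Put
$$\nu=\sigma\sqrt I\,A\|K\|_2/\mu,\qquad t=B+\nu\mu+2\epsilon\le(1+\epsilon)^2+2\epsilon.$$
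Partition $Q_0$ into finitely many subcubes, so small that a function with sup norm and seminorm at most one oscillates by at most $\frac12$ on each. Let $E_n$ be the event that all three of the following hold.

1. The empirical distribution function of the scores in the window $x_0+aQ_0$ is uniformly within $\sqrt{\delta_n}$ of $F_{u_0}$.
2. $|M_n(1_Q)|\le C_0\delta_n$ for every subcube $Q$.
3. $M_n(K)\le(\nu z_{1-p}+\epsilon)\delta_n$.

Set $T_n=q(u_0+t\delta_n)$ on $E_n$, and $T_n=q(\bar u)$ otherwise.

*Sharpness.* At the baseline, condition 1 has probability tending to one. Condition 3 has limiting probability $\Phi(z_{1-p}+\epsilon/\nu)>1-p$. By Chebyshev's inequality, $C_0$ can be chosen so large that $\liminf P_{u_0}(E_n)>1-p$.

*Honesty.* Only fields with $\theta(x_0)>u_0+t\delta_n$ can be missed. Take any sequence $\theta_n$ of such fields, and let $\omega_n$ be the supremum of $|\theta_n-u_0|$ over the window. Along subsequences there are three cases.

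If $\omega_n$ stays away from zero, equicontinuity lets us assume that $\theta_n$ converges uniformly on the window to some $u\ne u_0$. Since $F_u\ne F_{u_0}$, condition 1 fails with probability tending to one.

If $\omega_n\to0$ and $\omega_n/\delta_n\to\infty$, then on some subcube $\theta_n-u_0$ has constant sign and magnitude at least $\omega_n/2$. There $M_n(1_Q)$ has mean of magnitude at least $c\omega_n$ and standard deviation $O(\delta_n)$. So condition 2 fails with probability tending to one.

If $\omega_n=O(\delta_n)$, then
$$\mathbb EM_n(K)=\int K(z)\{\theta_n(x_0+az)-u_0\}\,dz+o(\delta_n)\ge(t-B-o(1))\delta_n.$$
Moreover $M_n(K)$ is asymptotically normal with standard deviation $(\nu+o(1))\delta_n$. Condition 3 therefore has limiting probability at most $\Phi(-z_{1-\eta}-\epsilon/\nu)<\eta$.

Hence (1) holds for all large $n$. For the remaining $n$, use $T_n=q(\bar u)$. ∎

The right side of (8) therefore cannot be increased for any family satisfying Assumption 2. The threshold just built, however, uses the family, the baseline and the design density. In scale families none of these is needed.

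## 5 Unknown noise: honesty can adapt

Consider the scale model
$$Y_i:=\log R_i=\theta(X_i)+\xi_i, \tag{9}$$
where the $\xi_i$ are i.i.d. with an unknown law $F$ on $\mathbb R$, independent of the covariates. It contains all three examples of [S]. If $y_F$ is the $(1-\alpha)$-quantile of $F$, the oracle threshold is $e^{y_0}$ with $y_0=\theta(x_0)+y_F$.

Define
$$I(F)=\sup_\psi\frac{(\int\psi'\,dF)^2}{\int\psi^2\,dF},$$
over compactly supported $C^1$ functions with nonzero denominator. This is finite exactly when $F$ has an absolutely continuous density $f_F$ with $\int (f_F')^2/f_F<\infty$, and it then equals that integral (Huber, 1981, Section 4.4). In that case $\sqrt{f_F}$ has a square-integrable derivative, so Assumption 2 holds at every interior $u_0$, with $I=I(F)$ and $q'=q$.

For sharpness, though not for honesty, we require that for some $\gamma>0$ and $\beta\in(0,\frac12]$
$$F(y_F+t)=1-\alpha+\gamma t+O(|t|^{1+\beta})\quad\text{as }t\to0. \tag{10}$$
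If $I(F)<\infty$ the density is $\frac12$-Hölder, and (10) says only that $f_F(y_F)>0$.

The construction moves the log-scores to $x_0$ along each candidate field and asks whether they look like an i.i.d. sample. Put
$$h=(\lambda/n)^{1/(2s+d)},\qquad\rho=h^s,\qquad\ell=\lceil3+\log_+(n/\lambda)\rceil,\qquad\Lambda=4\log\frac{4n^4}{\eta p}.$$
Let $W$ be the cube centred at $x_0$ with side $\min\{1/\ell,\operatorname{dist}(x_0,\partial[0,1]^d)\}$. Observations in $W$ with $i\le n/\ell$ form the *pilot*. The other $N$ observations in $W$ form the *main sample*, and sums over $i$ below run over it. A dyadic subcube $Q$ of $W$ contains $N_Q$ main observations.

*Influence function.* Let $\Psi$ consist of the $C^1$ functions supported in $[-\ell,\ell]$ for which $|\psi|$, $|\psi'|$ and the Lipschitz constant of $\psi'$ are at most one. For a law $H$ put
$$\mathcal E_H(\psi)=\frac{\int\psi'\,dH}{(\operatorname{Var}_H\psi)^{1/2}+1/\log\ell}.$$
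Choose $\psi\in\Psi$ to maximize this ratio for the empirical law of the pilot responses. Call the maximum $\hat{\mathcal E}$.

*Weights.* Let $\operatorname{bias}(w)=\sup\{|f(x_0)-\sum w_if(X_i)|:[f]_W\le1\}$. Choose $w$ to minimize
$$(L+L')\operatorname{bias}(w)+\mu\|w\|_2/\hat{\mathcal E} \tag{11}$$
subject to $\|w\|_1\le\ell$, $\|w\|_\infty\le\ell/(nh^d)$, and $w_i=0$ when $|X_i-x_0|>\ell h$. Finite bias forces $\sum w_i=1$. If the pilot is empty, $\hat{\mathcal E}=0$, or no feasible $w$ has finite bias, set $\hat T_n=\infty$.

*Test inversion.* A candidate is a pair $(f,H)$, where $f(x_0)=0$, $[f]_W\le L$, and $H$ is any law on $\mathbb R$. Let $\hat G_Q^f$ be the empirical law of $Y_i-f(X_i)$ over the main observations in $Q$. The candidate is accepted if it passes two checks. The first is a coarse screen:
$$\Big|\sqrt{\hat G^f_Q(J)}-\sqrt{H(J)}\Big|\le\sqrt{\Lambda/N_Q} \tag{12}$$
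for all intervals $J$ and all dyadic $Q\subseteq W$ with $N_Q\ge1$. The second is a one-sided test:
$$U(f,H):=\int\psi\,dH-\sum_iw_i\,\psi(Y_i-f(X_i))\le c(H). \tag{13}$$
Here $c(H)$ is the $(1-\eta+\eta/n)$-quantile of the left side when the residuals are replaced by independent draws from $H$. Finally,
$$\log\hat T_n=\sup\{H^{-1}(1-\alpha):(f,H)\text{ is accepted}\}, \tag{14}$$
with $\sup\emptyset=-\infty$. We take measurable selections of $\psi$ and $w$. Acceptance is then a Borel condition, so $\hat T_n$ is universally measurable.

**Theorem 6 (Exact honesty and the optimal constant under unknown noise).** *In model (9), the threshold (14) depends only on the data and $(x_0,s,L,L',\alpha,\eta,p)$, and it has the following properties.*

*(a) For every $n\ge2$, every law $F$ and every field with $[\theta]\le L$,*
$$P\{\hat T_n\ge e^{y_0}\mid X_1,\dots,X_n\}\ge1-\eta.$$

*(b) Let Assumption 1, (5) and (10) hold. Take $I=I(F)$ in (6), or any finite $I>0$ if $I(F)=\infty$. For each $\epsilon>0$ and all large $n$,*
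$$\sup_{\theta\in\mathcal H^s(L')}P_\theta\{\log\hat T_n-y_0>(1+\epsilon)\delta_n\}\le p. \tag{15}$$

When $I(F)<\infty$, (15) matches (7), which binds even procedures that know $F$ and $g$. The match holds for all fixed levels, and throughout (5) under Assumption 3. The proof uses one elementary bound.

**Lemma 7 (Quantiles of bounded sums).** *Let $\Xi_n$ be a sum of independent centred variables, uniformly bounded by $o(\rho/\lambda)$, with standard deviation $V=O(\rho/\sqrt\lambda)$. If $\pi_n$ stays away from one and $\log(1/\pi_n)=O(\lambda)$, then the $(1-\pi_n)$-quantile of $\Xi_n$ is at most $Vz_{1-\pi_n}+o(\rho)$.*

*Proof.* Pass to a subsequence on which $\pi_n$ and $V\sqrt\lambda/\rho$ converge. If $\lim\pi_n>0$, apply Lindeberg's theorem to $\sqrt\lambda\,\Xi_n/\rho$, allowing a degenerate limit. Otherwise put $x=\log(1/\pi_n)$. Bernstein's inequality bounds the quantile by $V\sqrt{2x}+o(\rho x/\lambda)$, and $\sqrt{2x}-z_{1-\pi_n}=o(\sqrt x)$. ∎

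*Proof of Theorem 6.* Let $f^*=\theta-\theta(x_0)$ and $e_i=Y_i-f^*(X_i)$. Given the design and the pilot, $\psi$ and $w$ are fixed, and the main residuals $e_i$ are i.i.d. with law $G=F(\cdot-\theta(x_0))$. The $(1-\alpha)$-quantile of $G$ is $y_0$. Write $\hat G_Q=\hat G_Q^{f^*}$.

*Honesty.* It suffices to bound the probability that $(f^*,G)$ is rejected. It fails (13) with probability at most $\eta-\eta/n$.

For (12), write $e_i=G^{-1}(U_i)$ with $U_i$ uniform, so that intervals pull back to intervals. A binomial proportion $\hat\pi$ from $N_Q$ trials satisfies
$$P\big\{|\sqrt{\hat\pi}-\sqrt\pi|>\sqrt{x/N_Q}\big\}\le2e^{-x},$$
by Chernoff's bound and $\mathrm{KL}(a\|\pi)\ge(\sqrt a-\sqrt\pi)^2$. Apply this with $x=\Lambda/4$ to the at most $n^2$ intervals with endpoints in $\{0,1/n,\dots,1\}$. The dyadic cubes give at most $2n$ distinct nonempty index sets, because any two are nested or disjoint. The total failure probability is at most $4n^3e^{-x}=\eta p/n$.

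Sandwiching an arbitrary interval between grid intervals adds at most $\sqrt{2/n}$ to the deviation, and $\sqrt x+\sqrt2\le\sqrt\Lambda$. So the true pair fails (12) with probability at most $\eta p/n$. This proves (a).

*Sharpness.* Call an event *likely* if it has probability $1-O(\eta p/n)$, uniformly over $\theta\in\mathcal H^s(L')$. The notation $\tilde O$ hides powers of $\ell$. We have
$$\delta_n\asymp\rho,\qquad nh^d=\lambda/\rho^2,\qquad\Lambda=O(\ell\lambda),\qquad\ell^C\rho^c\to0\ \text{ for all }c,C>0.$$
We work on the likely event that the true pair passes (12), and on the further likely events named below.

*Step 1: cell counts, influence function and weights.* Let $h_1=h\ell^{-4/(s\wedge1)}$, so that $nh_1^d/\Lambda\to\infty$. By Chernoff's bound it is likely that the pilot has size at least $cn\ell^{-d-1}$, and that $N_Q\ge cn|Q|$ for each of the at most $2n$ dyadic cubes of side at least $h_1$. The dyadic cubes with side in $[h_1,2h_1)$ will be called *cells*. Thus
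$$\sqrt{\Lambda/N_Q}=\tilde O(\rho)\ \text{ for every cell},\qquad\sqrt{\Lambda/N}=\tilde O(\rho h^{d/2}). \tag{16}$$

For every member of $\Psi$, the functions $\psi,\psi^2,\psi'$ are $2$-Lipschitz and have total variation at most $4\ell$. Each pilot response is within $C\ell^{-(s\wedge1)}$ of its $e_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts, it is likely that all three pilot means are within $C\ell^{-(s\wedge1)}$ of their $G$-means, uniformly over $\Psi$. The pilot version of $\mathcal E$ is then uniformly within $o(1)$ of $\mathcal E_G$.

Take a smooth function that nearly attains $I(F)$, or that exceeds $I$ if $I(F)=\infty$. A fixed multiple of its translate by $\theta(x_0)$ lies in $\Psi$ for large $n$. For the selected $\psi$, with $\tau=\int\psi'dG$ and $\sigma^2=\operatorname{Var}_G\psi$, it follows that
$$\hat{\mathcal E}\ge\sqrt I-o(1),\qquad\sigma/\tau\le(1+o(1))/\hat{\mathcal E},\qquad\tau\ge c/\log\ell. \tag{17}$$

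To bound (11), take $K,B,Q_0$ from Lemma 4. Put $a=(\delta_n/(L+L'))^{1/s}\asymp h$ and $\zeta_i=(X_i-x_0)/a$. Let $\nu_n$ give mass $(ng_0a^d)^{-1}$ to each $\zeta_i\in Q_0$. For any fixed bounded $\chi$ and any fixed tolerance, it is likely that $\int\chi\,d\nu_n$ is within that tolerance of $\int_{Q_0}\chi$. This follows from Assumption 1 and Bernstein's inequality.

Apply this to the polynomial moments of $1$ and of $K$, and note that $K$ reproduces polynomials of degree at most $k$ at zero. We obtain a polynomial $P_n$, with coefficients as small as we wish, such that
$$w_i^0=(ng_0a^d)^{-1}(K+P_n)(\zeta_i)\,1\{\zeta_i\in Q_0\}$$
reproduces those polynomials exactly. These weights are feasible for large $n$. The Taylor remainders at zero of functions with $[f]_{Q_0}\le1$ form a totally bounded subset of $C(Q_0)$. Using a finite net of them, and the function $K^2$, it is therefore likely that
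$$\operatorname{bias}(w^0)\le a^s(B+\epsilon),\qquad\|w^0\|_2\le(ng_0a^d)^{-1/2}(\|K\|_2+\epsilon).$$
Here $(L+L')a^s=\delta_n$ and $\mu(ng_0a^d)^{-1/2}=A\sqrt I\,\delta_n$. Put $V=\sigma\|w\|_2/\tau$. Since $w$ minimizes (11), Lemma 4 and (17) give
$$(L+L')\operatorname{bias}(w)+\mu V\le(1+C\epsilon)\delta_n, \tag{18}$$
with $C$ independent of $\epsilon\in(0,1)$.

*Step 2: accepted fields are close to the truth.* Let $(f,H)$ be any accepted pair. Put $\Delta=f^*-f$ and $\Delta_i=\Delta(X_i)$. Then $\Delta(x_0)=0$, $[\Delta]_W\le L+L'$, and the candidate residuals are $e_i+\Delta_i$. All bounds below are uniform over accepted pairs.

Let $\omega$ be the oscillation of $\Delta$ on $W$, and suppose that $\omega\ge\rho$. By (4) there are dyadic cubes $Q_\pm$ of side comparable to $h$ with
$$\Delta\ge\max\Delta-\omega/4\ \text{ on }Q_+,\qquad\Delta\le\min\Delta+\omega/4\ \text{ on }Q_-.$$
For $J=(-\infty,y_0+\max\Delta-\omega/4]$ this gives
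$$\hat G^f_{Q_+}(J)\le\hat G_{Q_+}(y_0),\qquad\hat G^f_{Q_-}(J)\ge\hat G_{Q_-}(y_0+\omega/2).$$
Applying (12) to both pairs on both cubes, we find
$$\sqrt{G(y_0+\omega/2)}-\sqrt{G(y_0)}\le C\sqrt{\Lambda/(nh^d)}\le C\sqrt\ell\,\rho.$$
By (10) the left side is at least $c\min(\omega,1)$. Hence $\omega\le\ell\rho$ for large $n$, which also holds if $\omega<\rho$. Another application of (4) yields
$$\|\Delta\|_{\infty,W}\le\ell\rho,\qquad\operatorname{osc}_Q\Delta\le C\rho\ell^{-3}\ \text{ for every cell }Q. \tag{19}$$

*Step 3: the quantile moves by the average error.* Let $\bar\Delta=N^{-1}\sum\Delta_i$. We claim that
$$H^{-1}(1-\alpha)\le y_0+\bar\Delta+\rho/\ell. \tag{20}$$
For a cell $Q$ put $t_Q=\bar\Delta+\rho/\ell-\sup_Q\Delta=\tilde O(\rho)$. The interval between $y_0$ and $y_0+t_Q$ has $G$-mass $\tilde O(\rho)$. By (12) for the true pair and (16), its $\hat G_Q$-mass differs from its $G$-mass by $\tilde O(\rho^{3/2})$. So (10) gives
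$$\hat G_Q(y_0+t_Q)=\hat G_Q(y_0)+\gamma t_Q+\tilde O(\rho^{1+\beta}).$$
In the cell $Q$, the inequality $e_i\le y_0+t_Q$ implies $e_i+\Delta_i\le y_0+\bar\Delta+\rho/\ell$. Averaging with weights $N_Q/N$ and using (19),
$$\hat G^f_W(y_0+\bar\Delta+\rho/\ell)\ge\hat G_W(y_0)+\gamma\rho/\ell-C\rho\ell^{-3}-\tilde O(\rho^{1+\beta}).$$
By (12) on $W$, we may replace $\hat G_W^f$ by $H$ and $\hat G_W(y_0)$ by $1-\alpha$, at a cost $\tilde O(\rho h^{d/2})$. The term $\gamma\rho/\ell$ dominates all the errors, which proves (20).

*Step 4: the test measures the same average.* Put $v_i=1/N-w_i$, so that $\|v\|_1\le2\ell$. Integration by parts in (12) on $W$, followed by Taylor's formula, gives
$$\begin{aligned}U(f,H)-U(f^*,G)&=\sum v_i\{\psi(e_i+\Delta_i)-\psi(e_i)\}+\tilde O(\rho h^{d/2})\\&=\sum v_i\psi'(e_i)\Delta_i+O(\rho\ell^{-2}).\end{aligned}$$
We next replace $\psi'(e_i)$ by $\tau$. Let $v_Q$ be the restriction of $v$ to a cell. The weights $w$ meet only $\tilde O(1)$ cells, and $\|w\|_2^2\le\ell^2/(nh^d)$. Hence
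$$\sum_Q\|v_Q\|_2\le\max_QN_Q^{-1/2}+\tilde O(1)\|w\|_2=\tilde O(\rho/\sqrt\lambda).$$
By Hoeffding's inequality it is likely that $|\sum_{X_i\in Q}v_i(\psi'(e_i)-\tau)|\le\sqrt\Lambda\,\|v_Q\|_2$ in every cell. This event does not involve the candidate. Approximating $\Delta$ by a constant on each cell and using (19), we get
$$\Big|\sum v_i(\psi'(e_i)-\tau)\Delta_i\Big|\le\ell\rho\,\tilde O(\rho)+C\rho\ell^{-3}\|v\|_1=O(\rho\ell^{-2}).$$
Define
$$\Xi=-U(f^*,G)/\tau=\tau^{-1}\sum w_i\Big(\psi(e_i)-\int\psi\,dG\Big).$$
Since $\tau\ge c/\log\ell$, we have shown that
$$U(f,H)/\tau=\bar\Delta-\sum w_i\Delta_i-\Xi+o(\rho).$$
Also $\sum w_i\Delta_i\le(L+L')\operatorname{bias}(w)$, because $\Delta(x_0)=0$. Acceptance in (13) therefore implies
$$\bar\Delta\le(L+L')\operatorname{bias}(w)+c(H)/\tau+\Xi+o(\rho). \tag{21}$$

*Step 5: the two quantiles.* Given the design and the pilot, $\Xi$ has standard deviation $V$, which is $O(\rho/\sqrt\lambda)$ by (18). Its summands are $\tilde O(\rho^2/\lambda)$.

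By (12) on $W$ and (19), $\operatorname{Var}_H\psi=\sigma^2+\tilde O(\rho)$. So the sum defining $c(H)/\tau$ has standard deviation $V+o(\rho/\sqrt\lambda)$, and Lemma 7 gives $c(H)/\tau\le Vz_{1-\eta}+o(\rho)$. This bound is uniform, because the lemma applies to arbitrary sequences. Combining it with (20) and (21), we have on a likely event
$$\log\hat T_n-y_0\le(L+L')\operatorname{bias}(w)+Vz_{1-\eta}+\Xi+o(\rho). \tag{22}$$
By Lemma 7 again, $\Xi\le Vz_{1-p}+o(\rho)$ outside an event of conditional probability at most $p(1-n^{-1/2})$. The exceptional events have total probability $O(p/n)$. Now (18) gives (15), since $\epsilon$ was arbitrary. ∎

Steps 3 and 4 explain why the unknown noise law costs nothing. The screen leaves errors in the field that are larger than the target precision. To first order, those errors affect the candidate quantile and the centring of $\psi$ through the same number $\bar\Delta$. So the efficient influence function controls the quantile, although it was not chosen with the quantile in mind.

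The theorem also identifies when the rate $r_n$ is forced. Among scale families satisfying (10), a bound of the form (2) holds if and only if $I(F)<\infty$. Uniform and Pareto scores have $I(F)=\infty$, and for them the chosen quantile of the excess of (14) is $o(r_n)$ at fixed levels.

Several ingredients are borrowed. Criterion (11) is that of Donoho (1994) and Armstrong and Kolesár (2018). Under unknown errors, the linear intervals of the latter are asymptotically valid, with a constant governed by the variance. Estimating the likelihood score is classical (Stone, 1975). The closest work on adaptation is Young, Shah and Samworth (2026), who stabilize an estimated score with data from a wider window, as $W$ does here. They estimate a conditional mean, with squared-error risk within a constant factor of minimax, at most $1.69$ for $s\le1$. Their error law may vary with $x$, which (9) does not allow. Inverting multiscale residual tests follows Dümbgen (2003) and Davies, Kovac and Meise (2009). Romano and Wolf (2000) combined exact validity with asymptotic efficiency for a bounded mean. What Theorem 6 adds is finite-sample honesty over all noise laws together with the exact Fisher-information constant, for every $s$ and $d$.

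## 6 Beyond two points

In this section $\eta\in(0,\frac12]$ is fixed, $z=z_{1-\eta}$, and $Z$ is standard normal. The natural unit of excess at the baseline is
$$\varsigma_n=q'(u_0)(A\sqrt I)^{-\kappa}r_n.$$
By (8), an excess of $t\varsigma_n$ has limiting probability at least $\Phi(z-t^{1/\kappa})$. Integrating over $t$, in the manner of Pratt (1961), bounds the expected excess below by $(\mathbb E(z+Z)_+^\kappa-o(1))\varsigma_n$. Each probability is attainable by Proposition 5. The integral is not, because the events $\{T_n\ge t\}$ are nested and the optimal tests are not.

**Theorem 8 (The integrated frontier is not attained).** *There is a number $D>0$, depending only on $\eta$, $s$, $d$ and the choice of seminorm, such that under Assumptions 1 and 2 all thresholds honest over $\mathcal H^s(L)$ satisfy*
$$\liminf_n S_{u_0}(T_n)/\varsigma_n\ge\mathbb E(z+Z)_+^\kappa+D. \tag{23}$$
*For an upper bound, consider model (9) under Assumption 1 and (10), with $I(F)<\infty$ and $\eta<\frac12$. Take $L'=0$ and $p=\frac12$ in (14), and let $\bar q$ be a known bound on the oracle threshold. Then*
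$$\limsup_n S_{u_0}(\hat T_n\wedge\bar q)/\varsigma_n\le z^{\kappa-1}\,\mathbb E(z+Z)_+. \tag{24}$$

*Proof.* *Lower bound.* Profiles form a convex set. By the parallelogram law, a minimizing sequence converges in $L^2$ to some $\phi_*$ of norm $A$. Let $\varrho$ be the cosine of the angle between $\phi_*$ and $\phi_*(2^{-1/s}\cdot)$. Then $\varrho<1$. Otherwise $\int_{|x|\le M}\phi_*^2$ would be unchanged under $M\mapsto2^{-1/s}M$, which forces $\phi_*=0$.

Fix $t>0$, and let $E_j=\{T_n-q(u_0)\ge jt\varsigma_n\}$ for $j=1,2$. Take a profile $\phi$ and two bumps, of heights $t_{n,j}=(1+\epsilon)jt\varsigma_n/q'(u_0)$ and bandwidths $(t_{n,j}/L)^{1/s}$. For large $n$, honesty gives $E_j$ probability at least $1-\eta$ under bump $j$.

Apply Lemma 2(ii) with $b=0$ to each bump, and add the two inequalities. Every sample lies in $E_1$ or in $E_2^c$, since $E_2\subseteq E_1$. So the two remainders sum to at least
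$$\mathbb E_{u_0}\min\{(1-\mathcal L_{n,1})_+,(\mathcal L_{n,2}-1)_+\}.$$
The two statistics $Z_n$ of Lemma 2(i) are jointly asymptotically normal. Let $n\to\infty$, then $\epsilon\to0$ and $\phi\to\phi_*$. With $m_j=(jt)^{1/\kappa}$ we obtain
$$\liminf_n\{P_{u_0}(E_1)+P_{u_0}(E_2)\}\ge\Phi(z-m_1)+\Phi(z-m_2)+D(t),$$
where
$$D(t)=\mathbb E\min\big\{(1-e^{m_1(Z_1+z-m_1)})_+,\ (e^{m_2(Z_2+z-m_2)}-1)_+\big\}$$
and $Z_1,Z_2$ are standard normal with correlation $\varrho$. Since $\varrho<1$, we have $D(t)>0$.

The integral of $P_{u_0}(E_1)+P_{u_0}(E_2)$ over $t>0$ is $\frac32S_{u_0}(T_n)/\varsigma_n$. Fatou's lemma gives (23) with $D=\frac23\int_0^\infty D(t)\,dt$.

*Upper bound.* Here $\mu=z$. By (18) and (22), outside probability $O(1/n)$,
$$x:=\log\hat T_n-y_0\le(1+C\epsilon)\delta_n+\Xi,\qquad V\le(1+C\epsilon)\delta_n/z.$$
Conditionally on the design and pilot, $\Xi/\delta_n$ is bounded in $L^2$ and asymptotically normal along subsequences. Also $\mathbb E(1+vZ)_+$ increases in $v\ge0$. On this event, therefore, $x_+$ has mean at most $(1+C\epsilon)\delta_n\mathbb E(1+Z/z)_++o(\rho)$ and second moment $O(\rho^2)$.

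The truncated excess is at most $q(u_0)(x_++Cx_+^2)$, and it is always at most $\bar q$. Since $q(u_0)\delta_n=z^\kappa\varsigma_n$ and $1/n=o(\rho)$, (24) follows. ∎

A larger effect appears when the calibration sample grows. We still require honesty only at each $n$ separately.

**Theorem 9 (A growing sample pays an iterated logarithm).** *Let Assumptions 1–3 hold. Let $T_n$ be computed from the first $n$ terms of one i.i.d. sequence, and be honest over $\mathcal H^s(L)$ for each $n$. Then*
$$P_{u_0}\left\{\limsup_n\frac{T_n-q(u_0)}{\varsigma_n\,(2\log\log n)^{s/(2s+d)}}\ge1\right\}\ge1-\eta. \tag{25}$$
*The constant is sharp in model (9). There is a sequence of thresholds, honest for every $F$, for which the upper limit is at most one almost surely whenever Assumption 1 and (10) hold and $I(F)<\infty$.*

*Proof.* *Lower bound.* Fix $\epsilon\in(0,1)$ and a profile $\phi$, and let $n_j=\lceil\exp(j^{1+\epsilon})\rceil$. Let $\theta_j$ be the bump with profile $\phi$, height $t$ and bandwidth $(t/L)^{1/s}$, where $t$ is chosen so that $m_{n_j}^2=2(1-\epsilon)\log j$. The ratio of its quantile shift to the denominator in (25), at $n=n_j$, tends to
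$$\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{\kappa/2}\Big(\frac A{\|\phi\|_2}\Big)^\kappa,$$
which can be made arbitrarily close to one. It suffices to show that the events $E_j=\{T_{n_j}\ge q(\theta_j(x_0))\}$ occur infinitely often with probability at least $1-\eta$.

Let $\tilde P_j$ be the law under which observations $n_{j-1}+1,\dots,n_j$ follow $\theta_j$ and all others follow $u_0$. On the first $n_j$ observations, the divergence of $P_{\theta_j}$ from $\tilde P_j$ is $O((n_{j-1}/n_j)\log j)=o(1)$. By Pinsker's inequality and honesty, $\tilde P_j(E_j)\ge1-\eta-o(1)$.

The ratios $\mathcal L_j=d\tilde P_j/dP_{u_0}$ depend on disjoint blocks, so they are independent under $P_{u_0}$. Define
$$\bar{\mathcal L}=\frac1M\sum_{M<j\le2M}\mathcal L_j\,1\{\mathcal L_j\le M^{1-\epsilon/2}\}.$$
By Lemma 2(iii), $\tilde P_j\{\mathcal L_j\le M^{1-\epsilon/2}\}\to1$ as $M\to\infty$, uniformly over these $j$. Thus $\bar{\mathcal L}$ has mean $1-o(1)$ and variance at most $M^{-\epsilon/2}$, and it tends to one in $L^1(P_{u_0})$. Consequently
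$$P_{u_0}\Big(\bigcup_{j>M}E_j\Big)\ge\frac1M\sum_{M<j\le2M}\tilde P_j\big(E_j\cap\{\mathcal L_j\le M^{1-\epsilon/2}\}\big)-o(1)\ge1-\eta-o(1).$$
Let $M\to\infty$.

*Upper bound.* Use (14) with $L'=0$ and, for large $n$, $p_n=(\log n)^{-1}(\log\log n)^{-3}$. Then $\mu\sim\sqrt{2\log\log n}$. Update the threshold only at the times $n_j=\lceil e^{j/\log j}\rceil$, starting from a large $j$, and use $\infty$ before that. It is honest at every $n$. Since $\sum_jp_{n_j}<\infty$ and $n_{j+1}/n_j\to1$, (15) and the Borel–Cantelli lemma finish the proof. ∎

Iterated-logarithm lower bounds go back to Farrell (1964), for sequential tests that control error over all times. The truncated mixture is a standard device in signal detection (Ingster and Suslina, 2003). Theorem 9 requires no time-uniform guarantee. Definition 1 alone forces the realized thresholds above every multiple of $r_n$ infinitely often, with probability at least $1-\eta$.

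## 7 An explicit check

For $s\le1$ every profile dominates $(1-|x|^s)_+$ in absolute value, and this function is itself a profile. With $v_d$ the volume of the unit ball,
$$A^2=\frac{2s^2v_d}{(s+d)(2s+d)}.$$

Take lognormal scores with $s=d=1$, $L=g_0=I=1$ and $\eta=0.1$, so that $A^2=\frac23$. A log-excess of $tn^{-1/3}$ is forced with limiting probability $\Phi(z_{0.9}-\sqrt{2/3}\,t^{3/2})$. At $t=1$ this is the value $0.679$ that [S] computes for one triangular bump. Proposition 5 shows that no other alternative, or mixture of alternatives, forces more.

The optimal median log-excess is $(3/2)^{1/3}z_{0.9}^{2/3}n^{-1/3}\approx1.35\,n^{-1/3}$. The $j$-nearest-neighbour threshold of [S] has median log-excess asymptotic to $j/(2n)+z_{0.9}/\sqrt j$. Its minimum is $\frac32z_{0.9}^{2/3}n^{-1/3}\approx1.77\,n^{-1/3}$, so that threshold needs $9/4$ times as many observations.

For non-Gaussian noise, the optimal linear weights applied directly to the log-scores give (6) with $1/\operatorname{Var}\xi$ in place of $I$. To match (14), that procedure needs $I\operatorname{Var}\xi$ times as many observations, asymptotically.

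| Score | $I(F)$ | $\operatorname{Var}\xi$ | Sample-size ratio |
|---|---|---|---|
| Squared Gaussian | $1/2$ | $\pi^2/2$ | $2.47$ |
| Exponential | $1$ | $\pi^2/6$ | $1.64$ |
| Lognormal | $1$ | $1$ | $1$ |

For the expected excess, with $s=d=1$ and $\eta=0.1$, the bounds (23) and (24) place the optimum between $1.11\,\varsigma_n$ and $1.23\,\varsigma_n$ for all three scores.

## 8 What it means for conformal prediction

In a regular family, the first-order cost of a fixed-point guarantee is given by (6). Smoothness enters through $A$, $L$ and $\kappa$, the design through $ng_0$, and the score law through $I$ and $q'(u_0)$. For scores that are a smooth scale times i.i.d. noise, with finite information and positive density at the quantile, ignorance of the noise law adds nothing to this cost. That remains true when honesty must hold exactly. The smoothness bound still has to be supplied, as Low (1997) and [S] show.

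Three limits remain. First, if the shape of the score law may also vary with $x$, the lower bounds persist but (14) need not be honest. Second, (14) is an attainability result: we give no efficient algorithm for its supremum, and its sharpness is asymptotic for each fixed noise law. Third, the optimal constant for the expected excess at fixed $\eta$ is bracketed here but not determined. Theorem 8 shows that integrating two-point bounds cannot determine it.

## References

[S] The source note on honest local coverage, whose main result is Theorem 3, "Honest local coverage forces inflation."

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.

Conrad, A., Isaev, R., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.

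Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* 37.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* 20.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Ermakov, M. (2013). On asymptotically efficient statistical inference on a signal parameter. arXiv:1308.6443.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.

Freeman, H. (2026). Local asymptotic power of honest confidence intervals. arXiv:2607.10558.

Huber, P. J. (1981). *Robust Statistics.* Wiley.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

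Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B* 76.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Proc. Asian Conference on Machine Learning.*

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
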